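# How Cooper Pairs Force Fermionic Neural Networks to Use Many Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in three dimensions, a fermionic neural network needs at least $(1-o(1))\sqrt n$ generalised Slater determinants to approximate a paired state of $n$ spin-up and $n$ spin-down particles uniformly, however wide or deep the network is. This applies to the exact ground state of every Fermi gas in a standard class of attractive models. For the Gaussian BCS state, a network with fewer determinants has no smaller uniform error than the zero function. In the plane, by contrast, one complex determinant or $\lceil 2\sqrt N\rceil$ real determinants represent every continuous antisymmetric function of $N$ particles. We also extend our results to hidden fermions, spinless particles and shared orbitals.

## 1. Introduction

Neural networks are now among the most accurate models of fermionic wavefunctions. A wavefunction must change sign when two identical particles are exchanged. Architectures such as FermiNet (Pfau et al., 2020), PauliNet (Hermann et al., 2020) and Psiformer (von Glehn et al., 2023) all enforce this in the same way: a permutation equivariant network outputs $K$ matrices of *orbitals*, and their determinants are added together.

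It is natural to ask how large $K$ has to be. One determinant can represent any antisymmetric function if its orbitals are allowed to be discontinuous (Pfau et al., 2020; Hutter, 2020), but a network outputs continuous orbitals. Ye et al. (2024) proved that $dN+1$ determinants of continuous orbitals suffice for $N$ particles in $\mathbb R^d$, and left open how many are necessary.

The question matters most for superfluids, in which particles of opposite spin form pairs. Lou et al. (2024) found that FermiNet loses accuracy on the unitary Fermi gas as the number of particles grows, and that determinants of pair functions perform much better. An experiment cannot tell us whether a large enough FermiNet with the same number of determinants would eventually converge to such a state.

We prove that, in the uniform norm, it would not, once there are sufficiently many particles. The true wavefunction is strictly positive whenever the particles sit in distinct pairs, whereas any short list of determinants has a common zero at one of these configurations.

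Our contributions are the following.

1. In dimension $d\ge3$, we prove that $\Omega(\sqrt n)$ determinants are needed to approximate the BCS state, or the ground state of an attractive Fermi gas, even if the attraction is arbitrarily weak (Theorem 6.5).
2. In the plane, we reduce the upper bound for real orbitals from $2N+1$ determinants to $\lceil2\sqrt N\rceil$ (Theorem 5.2).
3. If any number of determinants may be formed from a shared pool of orbitals, we show that the pool needs $\Theta(N)$ orbitals beyond the first $N$, for fixed $d\geq 3$ (Theorem 7.2).

We do not determine the exact growth rate of $K$ in three dimensions.

## 2. Preliminaries

The particles move in a space $\Omega$, which is either $\mathbb R^d$ or a flat $d$-dimensional torus. There are $N=n_\uparrow+n_\downarrow$ of them, and a configuration is a tuple $R=(r_1,\dots,r_N)\in\Omega^N$.

The group $G=S_{n_\uparrow}\times S_{n_\downarrow}$ acts on configurations by $(\sigma R)_{\sigma(i)}=r_i$. We write $P_\sigma$ for the matrix with $P_\sigma e_i=e_{\sigma(i)}$. A function $f$ is *symmetric* if $f(\sigma R)=f(R)$, and *antisymmetric* if $f(\sigma R)=\operatorname{sgn}(\sigma)f(R)$, for all $\sigma\in G$.

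A configuration is *collision-free* if no two particles of the same spin coincide. An antisymmetric function vanishes at every other configuration.

Let $\operatorname{Conf}_n(\Omega)$ be the space of $n$-tuples of distinct points of $\Omega$. When $n_\uparrow=n_\downarrow=n$, we write $R=(X,Y)$ with $X,Y\in\Omega^n$. The configurations $(X,X)$ with $X\in\operatorname{Conf}_n(\Omega)$ are called *paired*. They are collision-free.

Cohomology is singular cohomology with coefficients in $\mathbb F_p$, where $p$ is an odd prime, and Chern classes are reduced modulo $p$. For their standard properties, see Milnor & Stasheff (1974).

## 3. Fermionic Neural Networks

**Definition 3.1.** A map $\Phi:\Omega^N\to\mathbb C^{N\times M}$ is *equivariant* if $\Phi(\sigma R)=P_\sigma\Phi(R)$ for all $\sigma\in G$. Its columns are called *orbitals*.

**Definition 3.2.** A *$K$-determinant network* is a function
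$$\psi(R)=\sum_{k=1}^K J_k(R)\det\Phi_k(R),\tag{1}$$
where each $\Phi_k:\Omega^N\to\mathbb C^{N\times N}$ is continuous and equivariant, and each $J_k$ is continuous and symmetric.

**Remark 3.3.** Every orbital may depend on all of the particles, and there is no restriction on how it is computed. Hence (1) includes FermiNet, with either dense or block diagonal determinants, as well as PauliNet, Psiformer and Fermi Sets (Fu, 2026), at every width and depth.

## 4. Paired States

In this section, $n_\uparrow=n_\downarrow=n$. We introduce our two targets and show that both are positive at every paired configuration.

### 4.1 The BCS State

On $\Omega=\mathbb R^d$, the BCS state with a Gaussian pair function is
$$\Psi_{\rm BCS}(X,Y)=\det\big[e^{-|x_i-y_j|^2}\big]_{i,j=1}^n.\tag{2}$$
This is a determinant, but it is not a determinant of orbitals, since permuting $Y$ permutes its columns.

**Lemma 4.1.** *We have $\sup|\Psi_{\rm BCS}|=1$, and $\Psi_{\rm BCS}$ is positive at paired configurations. Moreover, $\Psi_{\rm BCS}(\lambda X,\lambda X)\to1$ as $\lambda\to\infty$, uniformly on compact subsets of $\operatorname{Conf}_n(\mathbb R^d)$.*

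*Proof.* Write $e^{-|x-y|^2}=\langle a_x,a_y\rangle$, where $a_x\in L^2(\mathbb R^d)$ is a normalised Gaussian centred at $x$. Then (2) is the inner product of $a_{x_1}\wedge\dots\wedge a_{x_n}$ and $a_{y_1}\wedge\dots\wedge a_{y_n}$, both of which have norm at most $1$. Gaussians with distinct centres are linearly independent, which gives positivity. Finally, the matrix in (2) at $(\lambda X,\lambda X)$ tends to the identity uniformly on compact sets. ∎

### 4.2 Attractive Fermi Gases

**Definition 4.2.** An *attractive Fermi gas* is the operator
$$H=\sum_{i=1}^{2n}\big(-\Delta_{r_i}+w(r_i)\big)-\sum_{i,j=1}^n v(x_i-y_j)\tag{3}$$
on the antisymmetric functions in $L^2(\Omega^{2n})$. Here $w=0$ on the torus and $w(r)=|r|^2$ on $\mathbb R^d$. The interaction is
$$v(r)=\int e^{ik\cdot r}\,d\mu(k),$$
where $\mu$ is a finite, even, positive measure of full support, on the dual lattice or on $\mathbb R^d$ respectively.

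**Remark 4.3.** Every positive multiple of a Gaussian is an admissible $v$. So is the Pöschl–Teller potential $g\operatorname{sech}^2(b|r|)$, with $g,b>0$, which is commonly used to model the unitary Fermi gas. Indeed, the product formula for $\cosh$ shows that it is completely monotone in $|r|^2$, and so it is a mixture of Gaussians. On the torus, we take the periodisations of these functions.

The next result is a continuum version of the spin reflection positivity argument of Lieb (1989). We give a proof because we need strict positivity at every paired configuration, and not only at almost every one.

**Proposition 4.4.** *An attractive Fermi gas has a unique ground state $\Psi_0$, up to a scalar. It is continuous, and the scalar can be chosen so that $\Psi_0(X,X)>0$ for all $X\in\operatorname{Conf}_n(\Omega)$.*

*Proof.* Write (3) as $H=H_0-V$. Since $H_0$ is bounded below with compact resolvent and $V$ is bounded, $H$ has a lowest eigenvalue $E$. Its eigenfunctions are continuous by elliptic regularity.

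Let $\mathcal H$ be the space of $S_n$-antisymmetric functions in $L^2(\Omega^n)$, and let $h=\sum_{i=1}^n(-\Delta_{x_i}+w(x_i))$ act on it. We identify $\Psi(X,Y)$ with the Hilbert–Schmidt operator $W$ on $\mathcal H$ that has this kernel. Let $\rho_k$ be multiplication by $\sum_i e^{ik\cdot x_i}$. Then
$$T_t(W):=e^{-tH_0}(W)=e^{-th}We^{-th},\qquad V(W)=\int\rho_kW\rho_k^*\,d\mu(k).$$
Both maps commute with taking adjoints and preserve the cone of positive semidefinite operators. By the Dyson series, the same is true of $e^{-tH}$.

For $t>0$, the kernel of $e^{-th}$ is a positive constant times
$$q_t(X,Y)=\det[g_t(x_i,y_j)],$$
where $g_t$ is the one-particle heat kernel. The kernel $g_t$ is real analytic and strictly positive definite. On $\mathbb R^d$ this follows from Mehler's formula, and on the torus it follows from the Fourier series. Hence $q_t(X,X)>0$ on $\operatorname{Conf}_n(\Omega)$, and $q_t\ne0$ almost everywhere.

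*Step 1: the ground space is spanned by positive semidefinite operators.* It is spanned by self-adjoint operators. Split one of them into its positive and negative parts, $W=W_+-W_-$. Then $|W|=W_++W_-$ has the same Hilbert–Schmidt norm as $W$, and
$$\langle |W|,e^{-H}|W|\rangle-\langle W,e^{-H}W\rangle=4\langle W_+,e^{-H}W_-\rangle\ge0.$$
Ground states are exactly the maximisers of this quadratic form at fixed norm. Thus $|W|$ lies in the ground space, and so do $W_+$ and $W_-$.

*Step 2: a nonzero positive semidefinite ground state $W$ is injective.* Duhamel's formula gives
$$e^{-tE}W=T_t(W)+\int_0^te^{-(t-s)E}\,T_s(V(W))\,ds.\tag{4}$$
Let $\varphi\in\ker W$. Every term in (4) is positive semidefinite, and the integrand is continuous in $s$. Hence
$$\langle\varphi,T_t(W)\varphi\rangle=0\quad\text{and}\quad\langle\varphi,V(W)\varphi\rangle=0.$$
The first equality gives $e^{-th}\varphi\in\ker W$. The second gives $\rho_k^*\varphi\in\ker W$ for every $k$, because $\rho_k^*\varphi$ is continuous in $k$ and $\mu$ has full support. As $\rho_k^*=\rho_{-k}$, the orthogonal projection $\Pi$ onto $\ker W$ commutes with $e^{-th}$ and with every $\rho_k$.

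Identify $\mathcal H$ with $L^2(D)$, where $D$ is a Borel fundamental domain for $S_n$ in $\operatorname{Conf}_n(\Omega)$. The measure $\sum_i\delta_{x_i}$ is determined by its Fourier transform, so countably many of the functions $\rho_k$ separate the points of $D$. They therefore generate the maximal abelian algebra $L^\infty(D)$. It follows that $\Pi$ is multiplication by the indicator of a set $D'\subseteq D$.

Since $\Pi$ commutes with $e^{-th}$, the kernel $q_t$ vanishes almost everywhere on $D'\times(D\setminus D')$. So one of these two sets is null. As $W\neq0$, we conclude that $\Pi=0$.

*Step 3: uniqueness and positivity.* In Step 1 we have $W_+W_-=0$, so Step 2 forces one of $W_\pm$ to vanish. Every nonzero self-adjoint ground state is therefore positive and injective, up to sign. No two such operators are orthogonal, and so the ground space is one-dimensional.

Let $W$ be a positive ground state, with kernel $\Psi_0$, and fix $t>0$. By (4), $e^{-tE}W-T_t(W)$ is positive semidefinite. Its kernel is continuous, and so it is nonnegative on the diagonal. Hence, for a constant $c>0$,
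$$\Psi_0(X,X)\ \ge\ c\,\langle q_t(X,\cdot),\,Wq_t(X,\cdot)\rangle.$$
If $X\in\operatorname{Conf}_n(\Omega)$, then $q_t(X,\cdot)\neq0$, and so the right hand side is positive by Step 2. ∎

## 5. Two Dimensions

We first look at the plane, where few determinants are needed for any target. The following lemma adapts the $N$th root construction of Hutter (2020) and Ye et al. (2024).

**Lemma 5.1.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $A_1,\dots,A_K$ be continuous equivariant maps from the collision-free configurations to $\mathbb K^{N\times N}$, whose determinants have no common zero. Then every continuous antisymmetric $\Psi:\Omega^N\to\mathbb K$ equals $\sum_{k=1}^K\det\Phi_k$, for some continuous equivariant maps $\Phi_k:\Omega^N\to\mathbb K^{N\times N}$.*

*Proof.* Put $\lambda_k=|\det A_k|^2/\sum_l|\det A_l|^2$. The function $\lambda_k\Psi$ extends continuously by zero to the collisions, because $0\le\lambda_k\le1$. On the open set where it is nonzero, define
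$$O_k=A_k(A_k^*A_k)^{-1/2},\qquad \tau_k=\frac{\lambda_k\Psi}{\det O_k},\qquad \Phi_k=|\tau_k|^{1/N}O_k\operatorname{diag}\Big(\frac{\tau_k}{|\tau_k|},1,\dots,1\Big).$$
Set $\Phi_k=0$ elsewhere.

The matrix $O_k$ is unitary and equivariant, and $\tau_k$ is symmetric, so $\Phi_k$ is equivariant. Its operator norm is $|\lambda_k\Psi|^{1/N}$, so it is continuous everywhere. Finally, $\det\Phi_k=\lambda_k\Psi$, and these functions sum to $\Psi$. ∎

**Theorem 5.2.** *Let $\Omega=\mathbb R^2$, and let $n_\uparrow$ and $n_\downarrow$ be arbitrary. Every continuous antisymmetric function is a single determinant of continuous complex orbitals. Every real one is a sum of $K=\lceil2\sqrt N\rceil$ determinants of continuous real orbitals.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $A(R)$ be the block diagonal matrix whose blocks are the Vandermonde matrices of the two spin species. It is equivariant, and it is invertible at collision-free configurations. Lemma 5.1 gives the first claim.

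For the second, put $U=A(A^*A)^{-1/2}$ and $S=U^{\mathsf T}U$. Then $U$ is equivariant and $S(\sigma R)=S(R)$. The matrix $S$ lies in the manifold $\Lambda$ of symmetric unitary matrices, which has dimension $N(N+1)/2$.

The real and imaginary parts of an element of $\Lambda$ commute, so it has a real orthonormal eigenbasis. The elements for which $-1$ has multiplicity exactly $j$ therefore form a set of dimension
$$j(N-j)+\frac{(N-j)(N-j+1)}2=\dim\Lambda-\frac{j(j+1)}2.$$
Let $\Sigma\subset\Lambda$ be the set on which this multiplicity is at least $K$. Its codimension is at least $K(K+1)/2>2N$.

The unitary group $\mathrm U(N)$ acts transitively on $\Lambda$ by $S\mapsto Q^{\mathsf T}SQ$, and $R$ has $2N$ real coordinates. Hence the semialgebraic set
$$\{(R,Q):R\text{ is collision-free},\ Q^{\mathsf T}S(R)Q\in\Sigma\}$$
has smaller dimension than $\mathrm U(N)$. Choose $Q$ outside its projection and replace $U$ by $UQ$. Now $S(R)\notin\Sigma$ for every collision-free $R$.

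List the angular distances from $-1$ to the eigenvalues of $S(R)$, with multiplicity, and let $\delta(R)$ be the $K$th smallest. If $K>N$, put $\delta=\pi$. The function $\delta$ is continuous, symmetric and positive. For $1\le k\le K$, define $\theta_k=(k-1)\delta/K$ and
$$A_k=\operatorname{Re}\big(e^{i\theta_k/2}U\big)=\tfrac12e^{i\theta_k/2}\,\overline U\,\big(S+e^{-i\theta_k}I\big).$$
These matrices are real, continuous and equivariant. The $K$ numbers $-e^{-i\theta_k}$ are distinct, and their angular distances from $-1$ are less than $\delta$. At most $K-1$ of them can be eigenvalues of $S$, so some $A_k$ is invertible. Applying Lemma 5.1 completes the proof. ∎

## 6. Three and More Dimensions

Now let $d\ge3$ and $n_\uparrow=n_\downarrow=n\ge3$. Put $e=\lfloor(d-1)/2\rfloor$, and define
$$\kappa(n,d)=\max_{\substack{p\le n\\ p\text{ an odd prime}}}\ \min\Big\{p-1,\ e\Big\lfloor\frac np\Big\rfloor\Big\}.\tag{5}$$
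For fixed $d$, the prime number theorem lets us take $p\sim\sqrt{en}$, which gives
$$\kappa(n,d)=(1-o(1))\sqrt{en}.$$
In particular, $\kappa(n,3)\sim\sqrt n$.

Our aim is to show that any $\kappa(n,d)$ determinants have a common zero at a paired configuration. A change of sign cannot detect this zero, because exchanging two pairs is an even permutation of the particles. However, even permutations still act on the orbitals. We exploit this by grouping the pairs into clusters of $p$ and permuting each cluster cyclically.

### 6.1 Clusters of Pairs

The cyclic group $C_p$ acts freely on $\operatorname{Conf}_p(\mathbb R^d)$ by permuting the points. We need one published result about this action.

**Theorem 6.1** (Cohen, 1976; see Blagojević, Lück & Ziegler, 2015)**.** *For a prime $p$ and $d\ge2$, the classifying map of this action induces an injection*
$$H^j(BC_p;\mathbb F_p)\longrightarrow H^j(\operatorname{Conf}_p(\mathbb R^d)/C_p;\mathbb F_p)$$
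*for every $j\le(d-1)(p-1)$.*

Fix an odd prime $p\le n$ and a nontrivial character $\chi$ of $C_p$. Let $t$ be the first Chern class of the line bundle associated with $\chi$, and put $u=t^{p-1}$. Every power of $t$ is nonzero on $BC_p$. The class $u^e$ has degree $2e(p-1)\le(d-1)(p-1)$, so it is nonzero on $\operatorname{Conf}_p(\mathbb R^d)/C_p$.

Choose a singular cycle on which $u^e$ is nonzero, and let $Z\subset\operatorname{Conf}_p(\mathbb R^d)$ be the preimage of its support. Then $Z$ is compact and $C_p$-invariant, and $u^e\neq0$ on $Z/C_p$.

**Definition 6.2.** Let $m=\lfloor n/p\rfloor$. Translate $m$ copies of $Z$ so that their points lie in disjoint balls, and fix $n-mp$ further distinct points outside these balls. This defines a compact set
$$\mathcal Z\cong Z^m\subset\operatorname{Conf}_n(\mathbb R^d),$$
on which the group $\Gamma=(C_p)^m\le A_n$ acts freely. We put $B=\mathcal Z/\Gamma=(Z/C_p)^m$, and we write $t_i$ and $u_i$ for the classes that are pulled back from the $i$th factor.

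The cohomology cross product is injective over a field. Consequently, a polynomial in $u_1,\dots,u_m$ is nonzero on $B$ whenever it has a nonzero coefficient on some monomial
$$u_1^{a_1}\cdots u_m^{a_m}\quad\text{with every }a_i\le e.\tag{6}$$

### 6.2 Enter: the Chern Classes

For an integer $\ell\ge0$, let $\gamma\in\Gamma$ act on $\mathbb C^{2n+\ell}$ by
$$\pi(\gamma)=P_\gamma\oplus P_\gamma\oplus I_\ell.$$
The two copies of $P_\gamma$ correspond to the two spins. The last summand is only needed in Section 7. Define the vector bundle
$$\xi=(\mathcal Z\times\mathbb C^{2n+\ell})/\Gamma\longrightarrow B.$$
Its sections are the continuous maps $f:\mathcal Z\to\mathbb C^{2n+\ell}$ that satisfy $f(\gamma X)=\pi(\gamma)f(X)$.

**Lemma 6.3.** *The total Chern class of $\xi$ is*
$$c(\xi)=\prod_{i=1}^m(1-u_i)^2.\tag{7}$$
*If $1\le K\le\min\{p-1,em\}$, then $c_{p-1}(\xi)^K\ne0$.*

*Proof.* The permutation representation of $C_p$ is $\bigoplus_{a\in\mathbb F_p}\chi^a$. By the Whitney formula, one spin species in cluster $i$ contributes the factor
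$$\prod_{a\in\mathbb F_p}(1+at_i)=1-t_i^{p-1}=1-u_i.$$
The remaining summands of $\pi$ are trivial, which proves (7).

It follows that $c_{p-1}(\xi)=-2(u_1+\dots+u_m)$. Since $K\le em$, we can write $K=a_1+\dots+a_m$ with $0\le a_i\le e$. The coefficient of the corresponding monomial (6) in $c_{p-1}(\xi)^K$ is
$$(-2)^K\frac{K!}{a_1!\cdots a_m!}.$$
This is nonzero modulo $p$, because $p$ is odd and $K<p$. ∎

**Proposition 6.4.** *Let $1\le K\le\min\{p-1,em\}$. Let $F_1,\dots,F_K:\mathcal Z\to\mathbb C^{(2n+\ell)\times(2n+\ell)}$ be continuous maps with $F_k(\gamma X)=\pi(\gamma)F_k(X)$ for all $\gamma\in\Gamma$. Then their determinants have a common zero in $\mathcal Z$.*

*Proof.* Suppose that they do not. The sets $\{\det F_k\ne0\}$ are $\Gamma$-invariant, so they descend to an open cover $B_1,\dots,B_K$ of $B$.

The columns of $F_k$ trivialise $\xi$ over $B_k$. Hence $c_{p-1}(\xi)$ restricts to zero on $B_k$, and so it lifts to the relative group $H^{2(p-1)}(B,B_k)$. The cup product of these $K$ lifts lies in
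$$H^*(B,B_1\cup\dots\cup B_K)=H^*(B,B)=0.$$
Its image in $H^*(B)$ is $c_{p-1}(\xi)^K$, which contradicts Lemma 6.3. ∎

We can now prove our main result.

**Theorem 6.5.** *Let $d\ge3$, $n_\uparrow=n_\downarrow=n\ge 3$ and $1\le K\le\kappa(n,d)$.*

1. *On $\mathbb R^d$, every $K$-determinant network $\psi$ satisfies*
$$\sup|\psi-\Psi_{\rm BCS}|\ \ge\ 1=\sup|\Psi_{\rm BCS}|.$$
2. *Let $\Psi_0$ be the normalised ground state of an attractive Fermi gas $H$, on $\mathbb R^d$ or on the torus. There are a compact set $\mathcal C\subset\Omega^{2n}$ and a constant $\varepsilon>0$, depending only on $H$, such that every $K$-determinant network $\psi$ satisfies*
$$\max_{\mathcal C}|\psi-\Psi_0|\ \ge\ \varepsilon.$$

*In particular, approximating either state uniformly to arbitrary accuracy in three dimensions requires at least $(1-o(1))\sqrt n$ determinants.*

*Proof.* Choose a prime $p$ that attains the maximum in (5). Let $\iota:\mathbb R^d\to\Omega$ be any continuous injection, applied to tuples point by point. If $\psi$ is as in (1), then the maps
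$$F_k(X)=\Phi_k(\iota X,\iota X)$$
satisfy the hypotheses of Proposition 6.4 with $\ell=0$. Hence $\psi$ has a zero in the compact set of paired configurations
$$\mathcal C_\iota=\{(\iota X,\iota X):X\in\mathcal Z\}.$$
For any continuous target $\Psi$, it follows that
$$\max_{\mathcal C_\iota}|\psi-\Psi|\ \ge\ \min_{\mathcal C_\iota}|\Psi|.\tag{8}$$

For the first claim, take $\iota(x)=\lambda x$. By Lemma 4.1, the right hand side of (8) tends to $1$ as $\lambda\to\infty$.

For the second claim, fix any $\iota$ and take $\mathcal C=\mathcal C_\iota$. By Proposition 4.4, the right hand side of (8) is positive. ∎

**Remark 6.6.** Without the interaction, (3) has a ground state that is a single Slater determinant. Theorem 6.5 applies as soon as any attraction is switched on, although $\varepsilon$ depends on its strength. In the plane, one complex determinant represents the trapped ground state at every strength, by Theorem 5.2.

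## 7. Adding Hidden Fermions, Removing Spin and Sharing Orbitals

### 7.1 Hidden Fermions and Nonlinear Readouts

A hidden fermion determinant (Robledo Moreno et al., 2022) has size $N+\ell$. Its first $N$ rows are equivariant and its last $\ell$ rows are symmetric. Proposition 6.4 covers such matrices, so Theorem 6.5 holds for any number of hidden fermions, provided that the entries are continuous.

The proof also uses (1) only to conclude that $\psi$ vanishes when all of its determinants do. We may therefore replace the sum by any function of $R$ and the $K$ determinants that is odd in the vector of determinants.

### 7.2 Spinless Particles

The question of Ye et al. (2024) was posed for a single species, where $G=S_N$. Here a Pfaffian plays the role of the BCS state.

**Theorem 7.1.** *Let $d\ge3$, $N\ge6$, $G=S_N$ and $n=\lfloor N/2\rfloor$. There are a smooth antisymmetric function on $(\mathbb R^d)^N$, given by a single Pfaffian, and a compact set on which it is not a uniform limit of $\kappa(n,d)$-determinant networks.*

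*Proof.* Choose $p$ as in Theorem 6.5, and suppose first that $N=2n$. For $a\in\mathbb R^d$, put
$$\phi(x,y)=e^{-|y-x-a|^2}-e^{-|x-y-a|^2},\qquad\Psi(R)=\operatorname{Pf}[\phi(r_i,r_j)].$$
As $|a|\to\infty$, we have $|\Psi(X,X+a)|\to\Psi_{\rm BCS}(X,X)$ uniformly for $X\in\mathcal Z$. By Lemma 4.1, we can fix $a$ so that $|\Psi(X,X+a)|$ is bounded away from zero on $\mathcal Z$. Proposition 6.4, applied to $F_k(X)=\Phi_k(X,X+a)$, shows that every $\kappa(n,d)$-determinant network vanishes at one of these configurations.

If $N=2n+1$, fix the last particle at a distant point $z$. Border the Pfaffian with the column $(b(r_i))_i$, where $b$ is a smooth bump that is supported near $z$ and has $b(z)=1$. Its values on these configurations are unchanged up to sign, so the same argument applies. ∎

### 7.3 Shared Orbitals

Configuration interaction expansions form many determinants from one pool of orbitals. We call
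$$\psi=\sum_{I\subseteq\{1,\dots,M\},\ |I|=N}J_I\det\Phi_I$$
an *$M$-orbital network*. Here $\Phi:\Omega^N\to\mathbb C^{N\times M}$ is continuous and equivariant, $\Phi_I$ consists of the columns indexed by $I$, and each $J_I$ is continuous and symmetric.

**Theorem 7.2.** *Let $d\ge3$ and $n_\uparrow=n_\downarrow=n$, so that $N=2n$. Both conclusions of Theorem 6.5 hold for $M$-orbital networks whenever*
$$M<N+(p-1)\lfloor n/p\rfloor$$
*for some odd prime $p\le n$. Hence $3N/2-O(\sqrt N)$ orbitals are necessary. On $\mathbb R^d$, $(d+1)N$ orbitals suffice to represent every continuous antisymmetric function.*

*Proof.* Suppose that $\Phi(\iota X,\iota X)$ has rank $N$ for all $X\in\mathcal Z$. Then it defines a surjection from the trivial bundle of rank $M$ onto $\xi$, where $\ell=0$. The kernel $\eta$ has rank $M-N$, and (7) gives
$$c(\eta)=\prod_{i=1}^m(1-u_i)^{-2}.$$
The coefficient of $u_1\cdots u_m$ is $2^m\neq0$. Hence $c_{(p-1)m}(\eta)\ne0$, which forces $M-N\ge(p-1)m$.

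For smaller $M$, all of the maximal minors must therefore have a common zero on $\mathcal C_\iota$, and so (8) holds. By Bertrand's postulate, we can take $p$ of order $\sqrt n$, which gives the stated asymptotic bound.

For the upper bound, let $L(R)$ be the block diagonal matrix that evaluates all monomials of degree less than $N$ at the particles of each spin. By polynomial interpolation, it has rank $N$ at every collision-free $R$. Put $M=(d+1)N$. For a fixed such $R$, the real matrices $C$ with $M$ columns for which $L(R)C$ has rank less than $N$ form a set of codimension $M-N+1>dN$. The dimension count in Theorem 5.2 then gives one $C$ for which $A=LC$ has rank $N$ at every collision-free configuration.

The matrix $O=(AA^{\mathsf T})^{-1/2}A$ is equivariant and has orthonormal rows. By the Cauchy–Binet formula, $\sum_I(\det O_I)^2=1$. Given a target $\Psi$, put
$$\Phi=|\Psi|^{1/(2N)}O,\qquad J_I=\Psi\,|\Psi|^{-1/2}\det O_I,$$
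and set both to zero where $\Psi=0$. They are continuous because $O$ is bounded, and $\sum_IJ_I\det\Phi_I=\Psi$. ∎

## 8. Related Work

Hutter (2020) showed that one determinant of continuous orbitals suffices on the line, and raised the question in higher dimensions. Chen & Lu (2023) gave exact representations using polynomially many antisymmetric functions. Ye et al. (2024) obtained the bound of $dN+1$ determinants, and suggested that it could be reduced. Fu (2026) used the complex Vandermonde determinant and its conjugate to obtain universal approximation in the plane. The first claim of Theorem 5.2 is a small refinement of this, and our contribution there is the bound for real orbitals.

Earlier lower bounds restrict the orbitals. Huang, Landsberg & Lu (2023) considered exact representation by polynomial orbitals, and Zweig & Bruna (2022) considered orbitals that depend on one particle. Our bounds allow arbitrary continuous orbitals and hold for approximation. Dym, Lawrence & Siegel (2024) used topology to rule out continuous canonicalisation, which obstructs the usual construction of orbitals by sorting. Carleo & Rossi (2026) proved completeness results for fixed determinants in the $H^1$ and $H^2$ norms, which do not control pointwise values in our setting.

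Networks that are built from pair functions were developed by Lou et al. (2024), Kim et al. (2024) and Gao & Günnemann (2024). Theorems 6.5 and 7.1 show that a single pair determinant or Pfaffian can require an unbounded number of determinants of orbitals.

Our tools have classical sources. Proposition 4.4 follows the method that Lieb (1989) introduced for the Hubbard model. The cup product argument in Proposition 6.4 is due to Schwarz (1966), and was applied to configuration spaces by Smale (1987). Characteristic classes of the permutation bundle have been used to study highly regular embeddings. In particular, Blagojević, Cohen, Lück & Ziegler (2016) used its inverse Chern classes modulo odd primes, and the lower bound in Theorem 7.2 follows their method. The codimension count in Theorem 5.2 is the one for the Lagrangian Grassmannian in Arnold (1967).

## 9. Conclusion

We have shown that width and depth cannot make up for a shortage of determinants when paired states are approximated uniformly. These states are positive at all paired configurations. In three dimensions, any $\kappa(n,3)\sim\sqrt n$ determinants of continuous orbitals vanish together at one of them. The same obstruction applies to hidden fermions and to spinless particles, and it gives the correct order for the number of additional shared orbitals. In the plane it disappears for complex orbitals, and $\lceil2\sqrt N\rceil$ real determinants are always enough.

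## A. The Obstruction for Six Pairs in $\mathbb R^3$

Take $n=6$ and $p=3$, so that there are two clusters of three pairs. By (7),
$$c(\xi)=(1-u_1)^2(1-u_2)^2,\qquad c_2(\xi)=-2(u_1+u_2)=u_1+u_2$$
over $\mathbb F_3$. The square of $c_2(\xi)$ contains the nonzero term $2u_1u_2$. Hence any two determinants have a common zero at a paired configuration, and so these twelve particles need at least three.

In general, $K$ determinants fail in three dimensions once $n\ge Kp$, where $p$ is the smallest odd prime that exceeds $K$.

| Number of determinants $K$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| Insufficient for all $n$ at least | 3 | 6 | 20 | 88 | 272 | 1184 |

## B. Limitations

Our lower bounds concern uniform approximation. They extend to any norm that controls it on compact sets, such as $H^s$ with $s>dN/2$. They do not give a positive lower bound on the error in the variational energy, and the constant $\varepsilon$ in Theorem 6.5 is not explicit.

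The table also shows that, for the numbers of determinants that are used in practice, the obstruction applies to larger systems than those in the experiments of Lou et al. (2024). It therefore does not by itself account for their numerical results.

Finally, our lower bound of order $\sqrt N$ does not match the upper bound of $3N+1$ determinants that Ye et al. (2024) obtained in three dimensions.
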